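# Online Natural Gradient Variational Inference Is No-Regret Exactly up to Condition Number Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient variational inference (NGVI) is a standard way to maintain a Gaussian posterior on streaming data. Exact Bayesian updating has sublinear regret on arbitrary data sequences, and Chérief-Abdellatif, Alquier and Khan (2019) left open whether NGVI inherits this guarantee. We settle the question. For smooth, strongly convex losses with condition number $\kappa$, we prove regret $O(\log T)$ when $\kappa<2$ and $O(\sqrt T)$ when $\kappa=2$. For every $\kappa>2$, and for smooth convex Lipschitz losses, we prove that the worst-case regret is linear, whatever the prior variance and the step sizes. The failure already occurs in one-dimensional logistic regression.

## 1 Introduction

A Bayesian learner who receives one observation at a time can predict almost as well as the best parameter in hindsight, even if the model is wrong and an adversary chooses the data (Kakade & Ng, 2004). Since the posterior is rarely tractable, it is usually replaced by a Gaussian. A common update for this Gaussian is one natural gradient step per observation (Khan & Lin, 2017; Jones et al., 2024).

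Chérief-Abdellatif et al. (2019) asked whether such approximations keep the regret guarantee of Bayes' rule. They proved it for online variational methods whose expected loss is convex in the variational parameter. This leaves out NGVI, which works in the expectation parameter, where convexity fails even for logistic regression (Wu & Gardner, 2024). They expected the guarantee to extend to NGVI and gave experimental support. To our knowledge, neither a proof nor a counterexample has appeared.

We approach the problem with an idea from Wu and Gardner (2024), who analyze stochastic NGVI on a fixed conjugate model. They view the update as mirror descent and exploit the fact that it *averages* natural parameters, which confines the iterates without any assumption on the Fisher information. We use this averaging in two ways. It limits how fast the learner's metric can grow, which gives upper bounds. It also lets an adversary steer the learner along an explicit trajectory, which gives lower bounds.

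The two arguments meet at condition number two.

| Losses | Worst-case regret of NGVI |
|---|---|
| $\kappa<2$ | $O(\log T)$ with decreasing step sizes |
| $\kappa\le2$ | $O(\sqrt T)$ with constant step sizes |
| $\kappa>2$ | $\Omega(T)$ for all step sizes |
| smooth, convex, Lipschitz | $\Omega(T)$ for all step sizes |

The last row answers the open question negatively. For step sizes fixed in advance, the lower bounds hold in every dimension. Above a constant dimension, they hold even if each step size is chosen after seeing the current loss.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $a_+=\max\{a,0\}$. The symbol $\preceq$ is the positive semidefinite order, and $\xi$ is a standard Gaussian variable or vector.

### 2.1 Online Variational Inference

Fix a prior $p=\mathcal N(0,\lambda^{-1}I)$ on $\mathbb R^d$. In round $t$, the learner holds $q_t=\mathcal N(m_t,P_t^{-1})$, starting from $q_1=p$, and then receives a convex loss $\ell_t$, such as a negative log likelihood. Its regret against $u\in\mathbb R^d$ can be measured at the mean or on average:

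$$
R_T(u)=\sum_{t=1}^T\big(\ell_t(m_t)-\ell_t(u)\big),\qquad
\bar R_T(u)=\sum_{t=1}^T\big(\mathbb E_{q_t}\ell_t-\ell_t(u)\big).
$$

Jensen's inequality gives $R_T\le\bar R_T$. We bound $\bar R_T$ from above and $R_T$ from below, so every result applies to both.

**Definition 1 (Loss classes).** Let $L\ge\mu>0$ and $G>0$.

- $\mathcal F(\mu,L,G)$ contains the $\mu$-strongly convex, $L$-smooth functions with $\|\nabla\ell(0)\|\le G$. Its condition number is $\kappa=L/\mu$.
- $\mathcal L(L,G)$ contains the convex, $L$-smooth, $G$-Lipschitz functions.

### 2.2 Natural Gradient Steps as Averages

A Gaussian has natural parameter $\eta=(Pm,-P/2)$ and expectation parameter $\omega=(m,P^{-1}+mm^\top)$. Write $\bar\ell_t(\omega)=\mathbb E_{q_\omega}\ell_t$.

**Definition 2 (Online NGVI).** Given a forgetting rate $\beta_t\in[0,1]$ and a learning rate $\gamma_t\ge0$, set

$$
\eta_{t+1}=(1-\beta_t)\eta_t+\beta_t\eta_p-\gamma_t\nabla\bar\ell_t(\omega_t).
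$$

The step sizes $(\beta_t,\gamma_t)$ are *prescribed* if they do not depend on the losses. They may still depend on $T$ and on the loss class. They are *adaptive* if they are arbitrary functions of $\ell_1,\dots,\ell_t$.

This is a mirror descent step (Raskutti & Mukherjee, 2015; Khan & Lin, 2017), in that $\omega_{t+1}$ minimizes

$$
\gamma_t\langle\nabla\bar\ell_t(\omega_t),\omega\rangle+\beta_t\,\mathrm{KL}(q_\omega,p)+(1-\beta_t)\,\mathrm{KL}(q_\omega,q_t).
$$

Constant step sizes give the NGVI of Chérief-Abdellatif et al. (2019). The choice $\beta_t=0$, $\gamma_t=1$ gives the update of Jones et al. (2024). The choice $\gamma_t=n\beta_t$ gives the update of Wu and Gardner (2024) for a dataset of size $n$.

**Lemma 1.** *Let $g_t=\mathbb E_{q_t}\nabla\ell_t$ and $H_t=\mathbb E_{q_t}\nabla^2\ell_t$. Then $P_t\succeq\lambda I$ for all $t$, and*

$$
P_{t+1}-\lambda I=(1-\beta_t)(P_t-\lambda I)+\gamma_tH_t, \tag{1}
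$$

$$
P_{t+1}m_{t+1}=(1-\beta_t)P_tm_t+\gamma_t(H_tm_t-g_t), \tag{2}
$$

$$
m_{t+1}=m_t-P_{t+1}^{-1}(\gamma_tg_t+\beta_t\lambda m_t). \tag{3}
$$

*Proof.* The Bonnet and Price identities (see Opper & Archambeau, 2009) give $\nabla\bar\ell_t(\omega_t)=(g_t-H_tm_t,\,H_t/2)$. This yields (1) and (2), which together imply (3). Convexity gives $H_t\succeq0$, so $P_t\succeq\lambda I$ by induction. ∎

## 3 Regret of Online NGVI

In this section, $\gamma_t=n\beta_t$ for some $n>0$, and $\beta_t>0$. If every Hessian were $\mu I$, the precision would be $b_tI$, where

$$
b_1=\lambda,\qquad b_{t+1}=(1-\beta_t)b_t+\beta_t(\lambda+n\mu).
$$

With the convention $1/\rho_0=0$, define

$$
\rho_t=\frac{\beta_t(\lambda+n\mu)}{b_{t+1}}\in(0,1],\qquad
e_t=\Big(\frac1{\rho_t}-\frac1{\rho_{t-1}}-(2-\kappa)\Big)_+ .
$$

Thus $\rho_t$ is the effective step size, and $e_t$ is a penalty for decreasing it too quickly.

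**Theorem 1.** *Suppose all losses lie in $\mathcal F(\mu,L,G)$ with $\kappa\le2$, and $\rho_t\le2/3$ for $t\ge2$. Let $G_1=G+L\sqrt{d/\lambda}$. For every $u\in\mathbb R^d$,*

$$
\bar R_T(u)\le\frac{313\,G_1^2}{\mu}\sum_{t=1}^T(\rho_t+e_t)+\frac{Ld}{2}\sum_{t=1}^T\frac1{b_t}+\frac{\lambda T}{2n}\|u\|^2 .
$$

**Corollary 1.** *Take $n=T\ge4$. With constants depending on $\mu,L,G,d,\lambda$, the regret $\sup_u\bar R_T(u)$ is*

1. *$O(\sqrt T)$ if $\kappa\le2$ and $\beta_t=T^{-1/2}$;*
2. *$O(\log T)$ if $\kappa<2$, $\beta_1=1$, and $\beta_t=1/\big(2+(2-\kappa)(t-2)\big)$ for $t\ge2$;*
3. *$O(\log T)$ if $\kappa\le3/2$ and $\beta_t=2/(t+1)$.*

The first schedule is an instance of the algorithm in the open problem. The third is the schedule of Wu and Gardner (2024), now applied to non-conjugate data in an arbitrary order. No projection is needed. The logarithmic rate is optimal among all algorithms, already for isotropic quadratics (Takimoto & Warmuth, 2000).

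The proof, in Appendix A, uses only the eigenvalue bounds on $H_t$. It therefore also covers mean-field NGVI, which replaces $H_t$ by its diagonal.

## 4 Beyond Condition Number Two

Online gradient descent has logarithmic regret at every condition number (Hazan et al., 2007). One might therefore suspect that the restriction in Theorem 1 comes from its proof. In fact, it is a property of the algorithm.

**Theorem 2.** *Let $\mathcal C$ be either $\mathcal F(\mu,L,G)$ with $\kappa>2$, or $\mathcal L(L,G)$. Let $D>0$. There are $c>0$ and $d_0$, depending only on $D$ and the parameters of $\mathcal C$, with the following properties.*

1. *In every dimension $d\ge d_0$, there is a point $u$ with $\|u\|\le D$ such that, for every $\lambda$ and all adaptive step sizes, some sequence in $\mathcal C$ satisfies*
$$\ell_t(m_t)-\ell_t(u)\ge c\qquad\text{for all }t\ge1.$$
2. *In every dimension $d\ge1$, for every $T$, every $\lambda$ and all prescribed step sizes, some sequence in $\mathcal C$ and some $u$ with $\|u\|\le D$ satisfy $R_T(u)\ge cT$.*

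The theorem also rules out bounds against Gaussian comparators. Replacing $u$ by $q=\mathcal N(u,\epsilon^2I)$ costs at most $Ld\epsilon^2/2$ per round. Hence, for a fixed prior, no guarantee of the form

$$
\sum_t\ell_t(m_t)\le\sum_t\mathbb E_q\ell_t+o(T)\big(1+\mathrm{KL}(q,p)\big)
$$

can hold. The losses we construct are separable, so the result covers mean-field NGVI too.

**Why two?** We give the intuition here and the proof in Appendix B. Take $d=\mu=1$. The learner sees only $(g_t,H_t)$, so it cannot tell a loss from a conjugate one with the same statistics. If $q_t$ is narrow, the adversary can show any curvature in $[1,\kappa)$ near $m_t$ while the curvature elsewhere is $1$.

For small steps, the normalized precision $S$ and the mean follow $\dot S=H-S$ and $S\dot m=-g$. The regret against $u=0$ around a closed cycle is then

$$
\oint\Big(gm-\frac{m^2}{2}\Big)=\frac12\oint(\dot S-1)\,m^2 .
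$$

The supremum of $\dot S$ is $\kappa-1$, so a profitable cycle exists exactly when $\kappa>2$.

A proof must also handle large or irregular steps, a dominant prior, and a wide $q_t$. We run the cycle at evenly spaced phases in several coordinates, which makes the total gain insensitive to the learner's speed. Further coordinates charge the learner for each of the remaining ways to escape.

## 5 Two Standard Settings

**No Forgetting.** With $\beta_t=0$ and constant $\gamma_t$, NGVI is exact tempered Bayesian inference on quadratic losses. This version tolerates no condition number above one.

**Proposition 1.** *Let $\kappa>1$ and $D>0$. There is $c=c(\mu,L,G,D)>0$ such that, for all $d\ge1$, $T\ge2$ and $\lambda,\gamma>0$, NGVI with $\beta_t=0$ and $\gamma_t=\gamma$ has $R_T(u)\ge cT$ for some sequence in $\mathcal F(\mu,L,G)$ and some $\|u\|\le D$.*

**Logistic Regression.** The losses above are designed for the purpose. The next result uses an ordinary likelihood, with the label absorbed into the feature.

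**Proposition 2.** *Let $d=\lambda=1$ and $\ell_t(z)=\log(1+e^{-x_tz})$. There are absolute constants $c,D,T_0>0$ with the following property. For every $T\ge T_0$ and all constant step sizes $\beta\in[0,1]$ and $\gamma\in(0,1]$, some data $x_1,\dots,x_T\in\{-1,0,1\}$ and some $|u|\le D$ satisfy $R_T(u)\ge cT$.*

Here the adversary first supplies conflicting labels near zero, where the logistic curvature is largest. The accumulated precision then makes the learner too slow on a long run of identical labels. Both propositions are proved in Appendix C.

## 6 Related Work

The closest work is Chérief-Abdellatif et al. (2019), which poses the problem. Ohn (2026) studies fast rates for online learning with approximate posteriors. Lee et al. (2026) give frequentist guarantees for a one-pass Gaussian update with a warm start. Since Wu and Gardner (2024), convergence of NGVI and its variants has been studied by Kumar et al. (2025), Sun et al. (2025) and Guilmeau et al. (2026). These convergence results concern a fixed objective.

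Second-order online methods with regret guarantees differ from Definition 2. Gaussian exponential weights uses quadratic lower bounds on the loss (van der Hoeven et al., 2018). The discounted Newton method of Yuan and Lamperski (2020) enlarges the mean step to handle non-quadratic losses, and Lattimore and György (2023) shrink the Hessian update. Theorem 2 shows that tuning alone cannot replace such changes. The telescoping in our upper bound is the standard one for a changing metric (Hazan et al., 2007).

Reddi et al. (2018) exploit a fluctuating preconditioner to give Adam linear regret. Our cycle is similar in spirit, but it acts on Hessians, defeats all step sizes, and locates an exact threshold. Ghai et al. (2022) and Barakat et al. (2026) study gradient descent on losses that become convex after reparameterization, and the latter identify a geometric barrier for that method. One of our auxiliary constructions uses the orthogonal moves of Abernethy et al. (2008).

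## 7 Conclusion

Online NGVI can be tuned to have sublinear regret on smooth, strongly convex losses exactly when $\kappa\le2$. It does not inherit the guarantee of Bayesian updating on convex Lipschitz losses, or even on logistic regression. Our results assume exact Gaussian expectations, and the lower bounds do not address independent data. We have not optimized the constants, and we do not claim that $O(\sqrt T)$ is tight at $\kappa=2$.

## References

- Abernethy, Bartlett, Rakhlin, Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- Barakat, Kontogiannis, Pollatos, Panageas, Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373, 2026.
- Chérief-Abdellatif, Alquier, Khan. A generalization bound for online variational inference. ACML, 2019.
- Ghai, Lu, Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.
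- Guilmeau, Hendrikx, Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683, 2026.
- Hazan, Agarwal, Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- van der Hoeven, van Erven, Kotłowski. The many faces of exponential weights in online learning. COLT, 2018.
- Jones, Chang, Murphy. Bayesian online natural gradient (BONG). NeurIPS, 2024.
- Kakade, Ng. Online bounds for Bayesian algorithms. NIPS, 2004.
- Khan, Lin. Conjugate-computation variational inference. AISTATS, 2017.
- Kumar, Möllenhoff, Khan, Lucchi. Optimization guarantees for square-root natural-gradient variational inference. TMLR, 2025.
- Lattimore, György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- Lee, Choi, Kim, Chae. Bayesian online learning in the one-pass regime. arXiv:2604.27442, 2026.
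- Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.
- Opper, Archambeau. The variational Gaussian approximation revisited. Neural Computation, 2009.
- Raskutti, Mukherjee. The information geometry of mirror descent. IEEE Trans. Inf. Theory, 2015.
- Reddi, Kale, Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- Sun, Fatkhullin, He. Natural gradient VI: guarantees for non-conjugate models. NeurIPS, 2025.
- Takimoto, Warmuth. The minimax strategy for Gaussian density estimation. COLT, 2000.
- Wu, Gardner. Understanding stochastic natural gradient variational inference. ICML, 2024.
- Yuan, Lamperski. Trading-off static and dynamic regret in online least-squares and beyond. AAAI, 2020.

## A Proof of the Upper Bound

Absorb the smoothing and the prior into the loss by defining

$$
f_t(x)=\frac{n\,\mathbb E\,\ell_t(x+P_t^{-1/2}\xi)+\frac\lambda2\|x\|^2}{\lambda+n\mu}.
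$$

This function is smooth, and $I\preceq\nabla^2f_t\preceq\kappa I$. Since $P_t\succeq\lambda I$,

$$
\|\nabla f_t(0)\|\le B:=\frac{nG_1}{\lambda+n\mu}.
$$

Let $S_t=P_t/b_t$, so that $S_1=I$. Equations (1) and (3) become

$$
S_{t+1}=(1-\rho_t)S_t+\rho_t\nabla^2f_t(m_t),\qquad
m_{t+1}=m_t-\rho_tS_{t+1}^{-1}\nabla f_t(m_t). \tag{4}
$$

In particular, $I\preceq S_t\preceq\kappa I\preceq2I$ for all $t$.

**Lemma 2.** *Under the assumptions of Theorem 1, $\|m_t\|\le12B$ for all $t$.*

*Proof.* Write $\nabla f_t(m_t)=\nabla f_t(0)+Km_t$, where $K=\int_0^1\nabla^2f_t(sm_t)\,ds$ has eigenvalues in $[1,2]$. For $t\ge2$ we have $2K-\rho_tK^2\succeq\frac43I$, because $2k-\frac23k^2\ge\frac43$ on $[1,2]$. Also $S_{t+1}-S_t\preceq\rho_tI$ and $S_{t+1}^{-1}\preceq I$. Therefore

$$
\begin{aligned}
\|m_t-\rho_tS_{t+1}^{-1}Km_t\|_{S_{t+1}}^2
&\le\|m_t\|_{S_{t+1}}^2-\rho_t\,m_t^\top(2K-\rho_tK^2)m_t\\
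&\le\|m_t\|_{S_t}^2-\tfrac{\rho_t}3\|m_t\|^2\\
&\le(1-\rho_t/6)\|m_t\|_{S_t}^2 .
\end{aligned}
$$

The triangle inequality gives $\|m_{t+1}\|_{S_{t+1}}\le(1-\rho_t/12)\|m_t\|_{S_t}+\rho_tB$. Since $m_1=0$, we have $\|m_2\|_{S_2}\le B$. Induction yields $\|m_t\|\le\|m_t\|_{S_t}\le12B$. ∎

**Proof of Theorem 1.** Let $M_t=S_{t+1}/\rho_t$ and $M_0=0$. By (4) and the definition of $e_t$,

$$
\begin{aligned}
M_t-M_{t-1}&=\Big(\frac1{\rho_t}-\frac1{\rho_{t-1}}-1\Big)S_t+\nabla^2f_t(m_t)\\
&\preceq e_tS_t-(\kappa-1)S_t+\kappa I\preceq(1+2e_t)I .
\end{aligned} \tag{5}
$$

Let $w$ minimize $\sum_tf_t$. Strong convexity gives $\|w\|\le B$. By Lemma 2, $\|m_t-w\|\le13B$ and $\|\nabla f_t(m_t)\|\le25B$. Since $m_{t+1}=m_t-M_t^{-1}\nabla f_t(m_t)$, strong convexity also gives

$$
2\big(f_t(m_t)-f_t(w)\big)\le\|m_t-w\|_{M_t}^2-\|m_{t+1}-w\|_{M_t}^2+\|\nabla f_t(m_t)\|_{M_t^{-1}}^2-\|m_t-w\|^2 .
$$

Sum over $t$, and apply (5) and $M_t^{-1}\preceq\rho_tI$. For every $u$,

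$$
\sum_t\big(f_t(m_t)-f_t(u)\big)\le\sum_t\big(f_t(m_t)-f_t(w)\big)\le B^2\sum_t(169e_t+313\rho_t).
$$

Multiply by $a=(\lambda+n\mu)/n$. We have $aB^2\le G_1^2/\mu$ and $af_t(m_t)\ge\mathbb E_{q_t}\ell_t$. Smoothness and $P_t\succeq b_tI$ give

$$
af_t(u)\le\ell_t(u)+\frac{Ld}{2b_t}+\frac{\lambda\|u\|^2}{2n}.
$$

The theorem follows. ∎

**Proof of Corollary 1.** The best comparator has $\|u\|\le G/\mu$, so the last term in Theorem 1 is $O(1)$.

In part 1, $\beta\le1/2$, the sequence $b_t$ increases, and $b_{t+1}\ge(1-(1-\beta)^t)(\lambda+n\mu)$. Hence $\rho_t$ decreases, and

$$
\beta\le\rho_t\le\frac{\beta}{1-(1-\beta)^t}\le\beta+\frac1t .
$$

In particular, $\rho_2\le1/(2-\beta)\le2/3$. It follows that $\sum_t\rho_t=O(\sqrt T)$ and $\sum_te_t\le1/\rho_T\le\sqrt T$. Finally, $1/b_{t+1}\le\rho_t/(\mu\sqrt T)$, so $\sum_t1/b_t=O(1)$.

In parts 2 and 3, $\beta_1=1$ gives $b_t=\lambda+n\mu$ for $t\ge2$, and $\rho_t=\beta_t$. Then $e_1,e_2\le1$, all later $e_t$ vanish, $\sum_t1/b_t=O(1)$, and $\sum_t\rho_t=O(\log T)$. ∎

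## B Proof of the Lower Bound

**Roadmap.** Lemma 3 steers a single coordinate, with an error proportional to the width of $q_t$. Lemma 4 turns that width into regret. Lemmas 5 and 6 construct the cycle and show that the learner tracks it. We then combine these pieces on separate coordinates.

### B.1 Conventions

**Scaling.** NGVI on the losses $a\,\ell_t(z/\epsilon)$ with parameters $(\lambda,\beta_t,\gamma_t)$ is the dilation by $\epsilon$ of NGVI on $\ell_t$ with parameters $(\epsilon^2\lambda,\beta_t,a\gamma_t)$. Regret is multiplied by $a$.

We may therefore work in two normalized cases. We write $\mu=1$ for the class $\mathcal F$ and $\mu=0$ for the class $\mathcal L$. Below, $c$ and $C$ are positive constants depending only on $\kappa$, and they are absolute when $\mu=0$. Call a one-dimensional loss *admissible* if

- $1\le\ell''\le\kappa$ and $|\ell'(0)|\le C$, when $\mu=1$;
- $0\le\ell''\le C$ and $|\ell'|\le C$, when $\mu=0$.

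It suffices to use sums of admissible losses on at most $C$ coordinates, with $\|u\|\le C$. To return to $\mathcal F$, take $\epsilon$ small and let $a/\epsilon^2$ be the required strong convexity constant. To return to $\mathcal L$, take $\epsilon$ small and then $a$ small.

For such separable losses, $P_t$ stays diagonal, and each coordinate follows the one-dimensional update with the common step sizes. Unused coordinates receive the loss $\mu z^2/2$ and keep mean zero. Within a coordinate, write $\sigma_t=P_t^{-1/2}$.

**Additional notation.** Fix $\kappa_0\in(1,\kappa)$ when $\mu=1$, choosing $\kappa_0>2$ if $\kappa>2$. Set $\kappa_0=3$ when $\mu=0$. Starting from $W_1=0$, define

$$
\theta_t=\begin{cases}1,&\mu=1,\\ \min\{1,\sqrt{\lambda+W_t}\},&\mu=0,\end{cases}
\qquad W_{t+1}=(1-\beta_t)W_t+\theta_t\gamma_t .
$$

The factor $\theta_t$ will keep the losses Lipschitz when $q_t$ is wide. Let $\alpha_t=\theta_t\gamma_t/W_{t+1}\in[0,1]$, with $\alpha_t=1$ if $W_{t+1}=0$. Note that $\alpha_1=1$. For a sequence $a_t$, define the running average $\bar a_{t+1}=(1-\alpha_t)\bar a_t+\alpha_ta_t$. Then

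$$
W_{t+1}\bar a_{t+1}=(1-\beta_t)W_t\bar a_t+\theta_t\gamma_ta_t. \tag{6}
$$

Finally, let $v_1=0$ and $v_{t+1}=(1-\alpha_t)^2v_t+\alpha_t^2\le1$, and set

$$
\pi_t=\frac{\lambda}{\lambda+W_t},\qquad
\delta_t=\min\{1,(\lambda+W_t)^{-1/2}\},\qquad
\Delta_t=\pi_t+(1-\pi_t)\sqrt{v_t}.
$$

The quantities $W_t,\theta_t,v_t,\pi_t,\delta_t$ and $\bar a_t$ are all determined before round $t$. The constructions below are therefore valid for adaptive step sizes.

### B.2 One-Dimensional Constructions

**Lemma 3 (Steering).** *Let $h_t\in[1,\kappa_0]$ and $y_t\in[-1,1]$ be chosen at the start of each round, and set $\bar h_1=1$, $\bar y_1=0$. There are admissible losses for which*

$$
m_t=\frac{(1-\pi_t)\bar y_t}{\pi_t+(1-\pi_t)\bar h_t} \tag{7}
$$

*and, for all $|u|\le1$,*

$$
\ell_t(m_t)-\ell_t(u)\ge(h_tm_t-y_t)(m_t-u)-\tfrac12(m_t-u)^2-C\delta_t. \tag{8}
$$

*Proof.* Let $\mathrm{hub}_a(x)=\int_0^{|x|}\min\{s,a\}\,ds$ be the Huber function. When $\mu=1$, choose $r\ge1$ with $\mathbb P(|\xi|\le r)\ge(\kappa_0-1)/(\kappa-1)$. When $\mu=0$, take $r=1$. Define

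$$
\ell_t(z)=\theta_t(h_tm_t-y_t)(z-m_t)+\frac\mu2(z-m_t)^2+k_t\,\mathrm{hub}_{r\sigma_t}(z-m_t),
\qquad k_t=\frac{\theta_th_t-\mu}{\mathbb P(|\xi|\le r)} .
$$

By symmetry, $g_t=\theta_t(h_tm_t-y_t)$. The choice of $k_t$ gives $H_t=\theta_th_t$, so $H_tm_t-g_t=\theta_ty_t$. Comparing (1) and (2) with (6), induction gives

$$
P_t=\lambda+W_t\bar h_t,\qquad P_tm_t=W_t\bar y_t .
$$

This proves (7). It also shows that $|m_t|\le1$ and $\sigma_t\le(\lambda+W_t)^{-1/2}$.

When $\mu=1$, we have $0\le k_t\le\kappa-1$ and $|\ell_t'(0)|\le2\kappa+1$. When $\mu=0$, we have $0\le k_t\le C$ and $k_tr\sigma_t\le C\theta_t\sigma_t\le C$. So the loss is admissible in both cases.

For (8), note that $|u-m_t|\le2$ implies $\mathrm{hub}_{r\sigma_t}(u-m_t)\le\min\{2,2r\sigma_t\}\le2r\delta_t$. Since $1-\theta_t\le\delta_t$, removing $\theta_t$ from the linear term also costs at most $C\delta_t$. ∎

**Lemma 4 (Width).** *There are admissible losses for which $m_t=0$ and*

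$$
\ell_t(0)-\ell_t(u)\ge c\,\delta_tu-Cu^2\qquad\text{for all }t\ge1\text{ and }u\ge0 .
$$

*Proof.* Let $\chi(x)=\min\{x_+,1\}$, and define $\ell_t$ through

$$
\ell_t'(z)=\mu z+k_t\sigma_t\big(\chi(z/\sigma_t)-\mathbb E\chi(\xi)\big).
$$

If $m_t=0$, then $g_t=0$, and (3) gives $m_{t+1}=0$.

When $\mu=1$, take $k_t=(\kappa_0-1)\min\{1,1/\sigma_t\}$. Then $H_t\in[1,\kappa_0]$, so $P_t/(\lambda+W_t)\in[1,\kappa_0]$. When $\mu=0$, take $k_t=\theta_t/\mathbb P(0\le\xi\le1)$. Then $H_t=\theta_t$, so $P_t=\lambda+W_t$.

In both cases $c\delta_t\le k_t\sigma_t\le C\delta_t$. Hence the loss is admissible and $\ell_t'(0)\le-c\delta_t$. The claim follows from $\ell_t''\le C$. ∎

**Lemma 5 (Cycle).** *If $\kappa_0>2$, there are smooth $1$-periodic functions $s\ge1$ and $x$ such that*

$$
h:=s+s'\in[1,\kappa_0],\qquad y:=sx+(sx)'\in[-1,1],
$$

*and $\Gamma:=(hx-y)x-x^2/2$ satisfies $\int_0^1\Gamma>0$.*

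*Proof.* Choose $a\in(0,1)$ with $2(\kappa_0-1)a<\kappa_0-2$. Take a smooth $1$-periodic $h$ with values in $[1,\kappa_0]$, such that $h(0)=\kappa_0$ and $h=1$ outside an interval of length $a$ in each period. Set

$$
s(\tau)=\int_0^\infty e^{-w}h(\tau-w)\,dw .
$$

Then $s+s'=h$, and $1\le s\le1+(\kappa_0-1)a/(1-e^{-1})<\kappa_0-1$. Hence $s'(0)>1$.

Take a nonzero smooth periodic $x$ supported in $\{s'>1\}$, scaled so that $|y|\le1$. Since $hx-y=-sx'$, integration by parts gives

$$
\int_0^1\Gamma=\frac12\int_0^1(s'-1)x^2>0. \qquad∎
$$

**Lemma 6 (Tracking).** *Suppose $|F''|\le M$, $\tau_{t+1}=\tau_t+\alpha_t$, and $a_t=F(\tau_t)+F'(\tau_t)$. Then $|\bar a_t-F(\tau_t)|\le M\sqrt{v_t}$ for all $t\ge2$.*

*Proof.* Let $E_t=|\bar a_t-F(\tau_t)|$. Taylor's theorem gives $E_{t+1}\le(1-\alpha_t)E_t+M\alpha_t^2/2$. Since $\alpha_1=v_2=1$, the claim holds at $t=2$. For $\alpha,v\in[0,1]$,

$$
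\big((1-\alpha)\sqrt v+\alpha^2/2\big)^2\le(1-\alpha)^2v+\alpha^2(1-\alpha+\alpha^2/4)\le(1-\alpha)^2v+\alpha^2 ,
$$

which completes the induction. ∎

### B.3 Proof of Theorem 2

We use three groups of coordinates. The *gain* of a group is its contribution to $\ell_t(m_t)-\ell_t(u)$ in round $t$.

**Group 1: the cycle.** Take the functions from Lemma 5. Riemann sums of $\Gamma$ converge uniformly over translations, so there is $d_1$ with

$$
\sum_{j=1}^{d_1}\Gamma(\tau+j/d_1)\ge1\qquad\text{for all }\tau .
$$

On coordinate $j\le d_1$, set $\tau_t=j/d_1+\sum_{i<t}\alpha_i$. Apply Lemma 3 with $h_t=h(\tau_t)$, $y_t=y(\tau_t)$ and comparator $0$.

Use Lemma 6 with $F=sx$ and with $F=s$. The numerator and denominator of (7) are within $C\Delta_t$ of $(sx)(\tau_t)$ and $s(\tau_t)$, respectively. This also holds at $t=1$, where $\Delta_1=1$. The denominator and $s$ are both at least one, so $|m_t-x(\tau_t)|\le C\Delta_t$.

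By (8), the coordinate gains at least $\Gamma(\tau_t)-C(\Delta_t+\delta_t)$. The group therefore gains at least

$$
1-C_1(\Delta_t+\delta_t)
$$

for a constant $C_1$.

**Group 2: paying for $\Delta_t$.** Apply Lemma 3 on three coordinates, all with $h_t=1$.

On the first, take $y_t=1$ and comparator $1$. Then $m_t=1-\pi_t$, and the gain is at least $\pi_t^2/2-C\delta_t$.

On the other two, take comparator $0$, and let $y_t\in\mathbb R^2$ be a unit vector orthogonal to $\bar y_t$. Induction gives $\|\bar y_t\|^2=v_t$. Since $m_t=(1-\pi_t)\bar y_t$ is orthogonal to $y_t$, the pair gains at least $(1-\pi_t)^2v_t/2-C\delta_t$.

The triple thus gains at least $\Delta_t^2/4-C\delta_t$. Use $\lceil4C_1^2\rceil$ copies of it. For a constant $C_2$, the first two groups together gain at least

$$
1-C_1\Delta_t+C_1^2\Delta_t^2-C_2\delta_t\ge\tfrac34-C_2\delta_t .
$$

**Group 3: paying for $\delta_t$.** Let $c$ and $C$ be the constants in Lemma 4. Apply that lemma on $d_3$ coordinates, each with comparator $C_2/(cd_3)$. This group gains at least

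$$
C_2\delta_t-\frac{CC_2^2}{c^2d_3}\ge C_2\delta_t-\frac14
$$

for a sufficiently large constant $d_3$.

The total gain is at least $1/2$ in every round. Neither the number of coordinates $d_0$ nor the comparator depends on $\lambda$ or on the step sizes. This proves part 1.

For part 2, some coordinate gains at least $T/(2d_0)$ over the first $T$ rounds. With prescribed step sizes, deleting the other coordinates does not change its trajectory. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 1

Use the conventions of Appendix B with $\mu=1$. Lemmas 3 and 4 require only $\kappa_0>1$. Here $W_t=\gamma(t-1)$, the running averages are uniform, and $\pi_t$ decreases.

Suppose that $R_T(u)\le\varepsilon T$ for all admissible sequences and all $|u|\le1$, where $\varepsilon\in(0,1]$. Lemma 4 with $u=\sqrt\varepsilon$ gives $\sum_t\delta_t\le C\sqrt\varepsilon\,T$. Lemma 3 with $h_t=y_t=u=1$ then gives $\sum_t\pi_t^2\le C\sqrt\varepsilon\,T$. For small $\varepsilon$, it follows that $\pi_{T+1}\le1/2$.

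Now apply Lemma 3 with $(h_t,y_t)=(\kappa_0,0)$ for $t\le T/2$, and $(h_t,y_t)=(1,1)$ afterwards. By (7), $m_t=0$ for $t\le T/2$, and $u:=m_{T+1}$ lies in $[1/(4\kappa_0),1]$.

Let $Q_t(z)=h_tz^2/2-y_tz$. The point $m_t$ minimizes

$$
\Phi_t(z)=\frac{\lambda z^2}{2\gamma}+\sum_{j<t}Q_j(z).
$$

Hence $\min\Phi_{t+1}\le\min\Phi_t+Q_t(m_t)$. Summing gives $\sum_tQ_t(m_t)\ge\min\Phi_{T+1}\ge\sum_tQ_t(u)$. The right side of (8) equals

$$
Q_t(m_t)-Q_t(u)+\tfrac12(h_t-1)(m_t-u)^2-C\delta_t .
$$

Consequently,

$$
\varepsilon T\ge\frac{\kappa_0-1}{32\kappa_0^2}\lfloor T/2\rfloor-C\sqrt\varepsilon\,T,
$$

which is false for a sufficiently small constant $\varepsilon$. ∎

### C.2 Proof of Proposition 2

**Elementary bounds.** We have $\sigma_t\le1$, $|g_t|\le1$ and $\gamma\le1$. By (3), each update multiplies the mean by a factor in $[0,1]$ and then moves it by at most one in the direction $x_t$.

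Let $\psi$ be the sigmoid, and let $\Psi(m)=\mathbb E\psi(m+\sigma_t\xi)$. For $x_t=\pm1$ we have $H_t=\Psi'(m_t)$. The gradient $g_t$ equals $\Psi(m_t)-1$ if $x_t=1$, and $\Psi(m_t)$ if $x_t=-1$.

The function $\Psi'$ is a convolution of even log-concave densities, so it decreases on $[0,\infty)$. Thus $m\Psi'(m)\le\Psi(m)-1/2$ for $m\ge0$. It follows that $H_tm_t-g_t\le1$ in every round, and that $H_tm_t-g_t\le-1/2$ if $m_t\ge0$ and $x_t=-1$. With $\nu_t=P_tm_t$, equation (2) gives

$$
\nu_t\le\gamma/\beta\quad\text{if }\beta>0,\qquad
\nu_{t+1}\le\nu_t-\gamma/2\quad\text{if }m_t\ge0,\ x_t=-1. \tag{9}
$$

Since $\psi'(z)\ge e^{-|z|}/4$, Jensen's inequality gives $H_t\ge e^{-|m_t|-1}/4$ whenever $x_t=\pm1$. In particular, $H_t\ge1/81$ if also $|m_t|\le1$. For $x_t=1$ and $m_t\ge-1$, using $\psi(-z)\le e^{-z}$ as well, we obtain

$$
H_t\ge e^{-m_t}/81,\qquad |g_t|\le2e^{-m_t},\qquad \ell_t(m_t)\ge e^{-m_t}/4. \tag{10}
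$$

**A costly block.** Fix an integer $K$ so large that

$$
\tfrac14\big((K/e)^{1/325}-1\big)\ge2\log(1+K)+2,
$$

and let $u=\log K$. Let $N\ge1$ be an integer with $\beta(K+1)N\le1/2$, and start from any state with $|m|\le1$.

First play $N$ rounds with $x_t=\pm1$ opposite in sign to $m_t$, choosing either sign at zero. This preserves $|m_t|\le1$. Then play $KN$ rounds with $x_t=1$, which preserves $m_t\ge-1$.

Let $\Lambda_j$ be the sum of $e^{-m_t}$ over the first $j$ rounds of the second phase, and let $\Lambda=\Lambda_{KN}$. Because $(1-\beta)^{(K+1)N}\ge1/2$, the precision after round $j$ of that phase is at least $\gamma(N+\Lambda_j)/162$. By (3) and (10), this round increases $\max\{m,1\}$ by at most

$$
324\,\frac{\Lambda_j-\Lambda_{j-1}}{N+\Lambda_j}\le324\log\frac{N+\Lambda_j}{N+\Lambda_{j-1}} .
$$

Hence $m_t\le1+324\log(1+\Lambda/N)$ throughout the phase. Substituting into the definition of $\Lambda$ gives $\Lambda/N\ge(K/e)(1+\Lambda/N)^{-324}$, so $1+\Lambda/N\ge(K/e)^{1/325}$.

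The learner pays at least $\Lambda/4$ on the block. The comparator pays at most $N\log(1+K)+N$. By the choice of $K$, the regret on the block is at least

$$
N+N\log(1+K). \tag{11}
$$

**Repeating the block.** Let $N_\beta=\lfloor1/(2\beta(K+1))\rfloor$, with $N_0=\infty$. Suppose $1\le N_\beta<\infty$ and take $N=N_\beta$. Then $\beta N\ge1/(4(K+1))$, so (9) gives $\nu\le4(K+1)\gamma N$ after the block.

Rounds with $x_t=0$ incur no regret and multiply $\nu$ by $1-\beta$. For an absolute integer $J$, playing $JN$ such rounds makes $\nu\le\gamma N/2$. Next, play $x_t=-1$ as long as $m_t>1$. By (9), this takes at most $N$ rounds. It ends with $|m|\le1$ and lowers the regret by at most $N\log(1+K)$.

By (11), we have a repeatable sequence of at most $QN$ rounds with regret at least $N$, where $Q=K+J+2$.

**Conclusion.** Let $T\ge Q$, and fill any unused rounds with $x_t=0$. There are three cases.

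- If $1\le N_\beta\le T/Q$, repeat the sequence $\lfloor T/(QN_\beta)\rfloor$ times. The regret is at least $T/(2Q)$.
- If $N_\beta>T/Q$, play one block with $N=\lfloor T/Q\rfloor$. The regret is again at least $T/(2Q)$.
- If $N_\beta=0$, then (9) and $P_t\ge1$ give $m_t\le2K+2$. Take $x_t=1$ in every round and compare with $u=2K+3$. The regret in each round is at least a positive absolute constant. ∎
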